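# A short proof of the error and stability bounds for sequential-in-time training of nonlinear parametrizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Chen, Vanden-Eijnden, and Peherstorfer established eight error and stability bounds for optimize-then-discretize (OtD) and discretize-then-optimize (DtO) schemes. This work derives all eight, with their constants, from one inequality that has a one-line proof. The main simplification concerns the stability of stationary points of DtO schemes. Comparing the new iterate with the whole Euler update replaces the energy estimate and gives a sharp bound that has no auxiliary parameter and no restriction on the step size. The argument also covers the stationary points of the implicit-explicit least-squares objective, which differ from the points treated in the original analysis.

**Keywords:** nonlinear parametrizations, Dirac–Frenkel variational principle, Rothe method, a posteriori error bounds, stability

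## 1 Introduction

We first specify the result to be proved, then review the available proofs and explain which of their steps can be removed.

### 1.1 Error and stability of sequential-in-time training

Sequential-in-time methods approximate the solution of an evolution equation by advancing the parameters of a neural network or another nonlinear ansatz. OtD schemes project the equation onto tangent spaces, whereas DtO schemes minimize the residual of a time step.

The main result of [1] is that, for both types, the residuals control the error, and the norm of the approximation stays controlled even when the residuals are large. It is stated there as Propositions 1–8, which we call Z1–Z8, rather than as one theorem. The remaining proposition, Z9, relates the two types. We prove all nine.

| Statement | Without Laplacian | With Laplacian | Proved in |
|---|---|---|---|
| OtD error | Z1 | Z2 | Proposition 3 |
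| OtD stability | Z3 | Z4 | Proposition 4 |
| DtO error | Z5 | Z6 | Proposition 5 |
| DtO stability | Z7 | Z8 | Proposition 6 |
| One Gauss–Newton step is an OtD step | Z9 | Z9 | Proposition 7 |

### 1.2 Literature review

A posteriori bounds for Dirac–Frenkel dynamics appear in the work of Lubich [2, 3]. The shortest proof of Z1 and Z2 that we know is that of Feischl, Lasser, Lubich, and Nick [4, Proposition 3.1], which uses a one-sided Lipschitz condition. For DtO schemes, Lubich and Nick [5, Section 5.1] and de León and Lasser [6, Theorem 4.1] use the classical approach of testing the error equation with the error, and so do we. These error estimates involve the size of the residual and thus do not give the stability bounds. For Z7 and Z8, we know of no proof other than the one in [1].

Our tools are classical. The inequality $\|w\|\le\|w-hAw\|$ for dissipative $A$ goes back to Lumer and Phillips [7], and estimating the derivative of a norm through one-sided differences is familiar from nonlinear semigroup theory; see Kato [8]. Testing with an approximation that lies in its own tangent space is done in [1, 3]. Related testing and projection arguments are used for low-rank time stepping in [9, 10, 11].

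### 1.3 Summary of contributions

In each of Z1–Z8, the function $w$ to be estimated satisfies an equation
$$w-hAw=b+z,\qquad z\perp w,$$
where $A$ is dissipative and $b$ is bounded by the triangle inequality. The term $z$ drops out of the estimate regardless of its size. Error bounds correspond to $z=0$, and stability bounds follow by placing the uncontrolled part of the residual in $z$. The separate energy computations for error and stability, for continuous and discrete time, and for bounded and unbounded operators thereby reduce to a single one.

The gain lies in this reduction and in the proof of Z7 and Z8. Taken individually, the error bounds and Z9 already have proofs of a few lines, and we claim no new idea for them. Section 5.3 gives a detailed comparison.

### 1.4 Outline of the paper

Section 2 contains the setting and the basic inequality. Sections 3 and 4 apply it to OtD and DtO schemes. Section 5 treats Z9 and an extension and compares the proofs, and Section 6 concludes.

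## 2 Nonlinear parametrizations and a one-step inequality

We use one notation for both classes of equations in [1].

### 2.1 Setup

Let $H$ be a real inner product space of functions on $\Omega\subseteq\mathbb R^d$. We suppress the spatial variable and write the equation as
$$\partial_tu=f(t,u)=Au+g(t,u),\qquad 0<t\le T. \tag{2.1}$$
Here $A:D\to H$ is linear on a subspace $D\subseteq H$, and for some $\lambda\ge0$,
$$\langle v,Av\rangle\le-\lambda\|v\|^2,\qquad v\in D. \tag{2.2}$$
The two cases of [1] are the following.

* **Case I.** $A=0$, $\lambda=0$, $D=H$, and $g=f$, with an arbitrary inner product.
* **Case II.** $H=L^2(\Omega)$, $A=\Delta$, and $D=\{v\in H_0^1(\Omega):\Delta v\in L^2(\Omega)\}$. We take $\lambda=\lambda^*=\inf_{0\ne v\in H_0^1}\|\nabla v\|^2/\|v\|^2$, the first Dirichlet eigenvalue. Then (2.2) holds because $\langle v,\Delta v\rangle=-\|\nabla v\|^2$.

The formula for $\lambda^*$ in [1] omits the squares, but the proofs there use the eigenvalue as defined here.

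### 2.2 Parametrizations and assumptions

The parametrization $\theta\mapsto\hat u(\theta)\in H$, with $\theta\in\Theta\subseteq\mathbb R^p$, is continuously differentiable. Its tangent space $T_\theta$ is the span of $\partial_{\theta_1}\hat u(\theta),\dots,\partial_{\theta_p}\hat u(\theta)$, which may be linearly dependent. As in [1], the exact solution and time-continuous approximations belong to $C^1([0,T],H)$, and the trajectories that appear in a bound lie in $D$.

Each proposition states which of the following assumptions it needs. The constants satisfy $C,C_0\ge0$.

* **(L)** $\|g(t,v)-g(t,u(t))\|\le C\|v-u(t)\|$ for all $(t,v)$ on the computed trajectory.
* **(G)** $\|g(t,v)\|\le C\|v\|+C_0$ for all $(t,v)$ on the computed trajectory.
* **(T)** $\hat u(\theta)\in T_\theta$ for all $\theta\in\Theta$.

These follow from the Lipschitz, growth, and tangent space assumptions of [1], respectively. We set $\mu=C-\lambda$.

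### 2.3 The one-step inequality

**Proposition 1.** *Let $h>0$, $w\in D$, and $b,z\in H$ satisfy $w-hAw=b+z$ and $\langle w,z\rangle=0$. Then*
$$(1+\lambda h)\|w\|\le\|b\|.$$

*Proof.* By (2.2) and the Cauchy–Schwarz inequality,
$$(1+\lambda h)\|w\|^2\le\langle w,w-hAw\rangle=\langle w,b\rangle\le\|w\|\,\|b\|.$$
This gives the claim if $w\neq0$, and the claim is trivial if $w=0$. ∎

A differentiable curve satisfies an implicit Euler step up to $o(h)$, so the inequality carries over to continuous time.

**Proposition 2.** *Let $w\in C^1([0,T],H)$ take values in $D$, and let $\beta$ be integrable. Suppose that, at each $t\in(0,T]$,*
$$\dot w=Aw+b+z,\qquad\langle w,z\rangle=0,\qquad\|b\|\le C\|w\|+\beta.$$
*Then*
$$\|w(t)\|\le e^{\mu t}\|w(0)\|+\int_0^te^{\mu(t-s)}\beta(s)\,ds.$$

*Proof.* For fixed $t>0$ and $h\downarrow0$,
$$w(t)-hAw(t)=\big[w(t-h)+hb(t)+o(h)\big]+hz(t).$$
With $y=\|w\|$, Proposition 1 gives
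$$(1+\lambda h)y(t)\le y(t-h)+h\big(Cy(t)+\beta(t)\big)+o(h).$$
Hence $\dot y\le\mu y+\beta$ wherever $y$ is differentiable. Since $w$ is $C^1$, the function $y$ is Lipschitz and thus absolutely continuous. It remains to integrate $(e^{-\mu t}y)'\le e^{-\mu t}\beta$, which holds almost everywhere. ∎

## 3 Optimize-then-Discretize (OtD) schemes

We apply Proposition 2 first to the error and then to the approximation.

### 3.1 Description of OtD schemes

Write $\hat u(t)=\hat u(\theta(t))$ and let $\mathsf P$ be the orthogonal projection onto $T_{\theta(t)}$. The OtD dynamics are
$$\partial_t\hat u=\mathsf Pf(t,\hat u). \tag{3.1}$$

### 3.2 A posteriori error analysis of OtD schemes

**Proposition 3.** *Let $\hat u$ solve (3.1), let (L) hold, and let $\|f(t,\hat u)-\mathsf Pf(t,\hat u)\|\le\varepsilon(t)$ with $\varepsilon$ integrable. Then*
$$\|u(t)-\hat u(t)\|\le e^{\mu t}\Big(\|u(0)-\hat u(0)\|+\int_0^te^{-\mu s}\varepsilon(s)\,ds\Big).$$

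*Proof.* Apply Proposition 2 with $w=u-\hat u$, $z=0$, $\beta=\varepsilon$, and
$$b=g(t,u)-g(t,\hat u)+(I-\mathsf P)f(t,\hat u).\qquad∎$$

Cases I and II are Z1 and Z2. The proof uses no property of $\mathsf P$. The inner product that defines the scheme may therefore differ from the one that measures the error, as Z1 allows.

### 3.3 Stability of OtD schemes

**Proposition 4.** *Let $\hat u$ solve (3.1) and let (G) hold. If $A=0$ or (T) holds, then*
$$\|\hat u(t)\|\le e^{\mu t}\|\hat u(0)\|+C_0\,\frac{e^{\mu t}-1}{\mu},$$
*where the fraction means $t$ if $\mu=0$.*

*Proof.* Apply Proposition 2 with $w=\hat u$, $\beta=C_0$,
$$b=\mathsf Pg(t,\hat u),\qquad z=(\mathsf P-I)A\hat u.$$
Indeed, $\|b\|\le\|g(t,\hat u)\|\le C\|\hat u\|+C_0$. If $A=0$, then $z=0$. If (T) holds, then $z\perp\hat u$ because $z\perp T_{\theta(t)}$. ∎

Case I is Z3, which does not assume (T), and Case II is Z4.

## 4 Discretize-then-Optimize (DtO) schemes

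In discrete time, Proposition 1 applies directly.

### 4.1 Description of DtO schemes

Let $h>0$ be the step size, $t_k=kh\le T$, and $\hat u_k=\hat u(\theta_k)$. For $\zeta\in[0,1]$, a DtO scheme seeks $\theta_{k+1}$ by minimizing the norm of
$$r_k(\theta)=(I-hA)\hat u(\theta)-\hat u_k-h\zeta g(t_k,\hat u_k)-h(1-\zeta)g(t_{k+1},\hat u(\theta)). \tag{4.1}$$
The choice $\zeta=0$ is the implicit Euler method. The choice $\zeta=1$ is the explicit Euler method in Case I and the implicit-explicit Euler method in Case II. The time-integration error $e_k$ is the right-hand side of (4.1) with $u(t_k)$ and $u(t_{k+1})$ in place of $\hat u_k$ and $\hat u(\theta)$.

### 4.2 A posteriori error analysis of DtO schemes

**Proposition 5.** *Let $(\theta_k)$ be any sequence for which (L) holds. Set $a_0=1+\zeta Ch$ and $a_1=1+\lambda h-(1-\zeta)Ch$, and assume $a_1>0$. Then $w_k=u(t_k)-\hat u_k$ satisfies*
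$$\|w_k\|\le\Big(\frac{a_0}{a_1}\Big)^k\|w_0\|+\frac1{a_1}\sum_{i=0}^{k-1}\Big(\frac{a_0}{a_1}\Big)^{k-1-i}\big(\|e_i\|+\|r_i(\theta_{i+1})\|\big).$$

*Proof.* Let $\delta_k=g(t_k,u(t_k))-g(t_k,\hat u_k)$, so that $\|\delta_k\|\le C\|w_k\|$. The definitions of $e_k$ and $r_k$ give
$$w_{k+1}-hAw_{k+1}=w_k+h\zeta\delta_k+h(1-\zeta)\delta_{k+1}+e_k-r_k(\theta_{k+1}).$$
Proposition 1 with $z=0$ yields $a_1\|w_{k+1}\|\le a_0\|w_k\|+\|e_k\|+\|r_k(\theta_{k+1})\|$, and the claim follows by induction. ∎

In Case I with $\zeta=1$, we have $a_0=1+Ch$ and $a_1=1$, which is Z5. In Case II with $\zeta=0$, we have $a_0=1$ and $a_1=1+(\lambda^*-C)h$, which is Z6. The exponent $k-i$ in Z6 is misprinted as $k-l$ in [1].

### 4.3 Stability of DtO schemes

Now let $\zeta=1$, so that
$$r_k(\theta)=(I-hA)\hat u(\theta)-b_k,\qquad b_k=\hat u_k+hg(t_k,\hat u_k).$$
The stationarity condition assumed in Z7 and Z8 is
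$$r_k(\theta_{k+1})\perp T_{\theta_{k+1}}. \tag{4.2}$$
The reason for stability is easiest to see when $A=0$. Then (T) and (4.2) say that $\hat u_{k+1}$ is the orthogonal projection of the Euler update $b_k$ onto $T_{\theta_{k+1}}$. Whichever subspace this turns out to be, the projection is no longer than $b_k$.

**Proposition 6.** *Let $\zeta=1$, and let (G), (T), and (4.2) hold. Then, for every step size $h>0$,*
$$(1+\lambda h)\|\hat u_{k+1}\|\le(1+Ch)\|\hat u_k\|+hC_0. \tag{4.3}$$
*In particular, for every $\epsilon>0$ with $\epsilon h<1$,*
$$\|\hat u_k\|^2\le q^k\|\hat u_0\|^2+(q^k-1)K,\qquad q=\frac{1+2C^2h/\epsilon}{1-\epsilon h},\quad K=\frac{2C_0^2}{2C^2+\epsilon^2}. \tag{4.4}$$

*Proof.* By (T) and (4.2), $z=r_k(\theta_{k+1})$ is orthogonal to $w=\hat u_{k+1}$. Proposition 1 gives $(1+\lambda h)\|\hat u_{k+1}\|\le\|b_k\|$, and (4.3) follows from (G).

To put this in the weaker form (4.4), write $y_k=\|\hat u_k\|$. By (4.3) and the Cauchy–Schwarz inequality in $\mathbb R^3$,
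$$y_{k+1}^2\le(y_k+hCy_k+hC_0)^2\le\Big(1+\frac{\epsilon h}2+\frac{\epsilon h}2\Big)\Big(y_k^2+\frac{2hC^2}{\epsilon}y_k^2+\frac{2hC_0^2}{\epsilon}\Big).$$
Since $1+\epsilon h\le(1-\epsilon h)^{-1}$ and $(q-1)K=2hC_0^2/(\epsilon(1-\epsilon h))$, we obtain $y_{k+1}^2+K\le q(y_k^2+K)$, and hence (4.4). ∎

In Cases I and II, the bound (4.4) is Z7 and Z8. The condition $\epsilon>0$ is stated in [1] within the proof.

The bound (4.3) is sharp. Let $\|\varphi\|=1$ and $A\varphi=-\lambda\varphi$, and take $\hat u(\theta)=\theta\varphi$, $g(t,v)=Cv+C_0\varphi$, and $\theta_0\ge0$. Then (4.2) reads $(1+\lambda h)\theta_{k+1}=(1+Ch)\theta_k+hC_0$, so equality holds at every step.

## 5 Further discussion

The proof of Z1–Z8 is complete. We add Z9, extend the stability bound, and compare with the earlier proofs.

### 5.1 One Gauss–Newton step

**Proposition 7.** *For arbitrary $f$, let $r_k(\theta)=\hat u(\theta)-\hat u_k-hf(t_k,\hat u_k)$. Let $\theta_{k+1}$ result from one full Gauss–Newton step for $\|r_k\|^2$, started at $\theta_k$. Then $\theta_{k+1}$ satisfies the explicit Euler OtD equations*
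$$\langle\nabla_\theta\hat u(\theta_k),\nabla_\theta\hat u(\theta_k)\rangle(\theta_{k+1}-\theta_k)=h\langle\nabla_\theta\hat u(\theta_k),f(t_k,\hat u_k)\rangle,$$
*where the inner products are taken componentwise.*

*Proof.* The step minimizes the norm of the linearized residual $\nabla_\theta\hat u(\theta_k)^T(\theta-\theta_k)-hf(t_k,\hat u_k)$. The stated equations are the normal equations of this problem. ∎

This is Z9, whose proof in [1] also takes the Gauss–Newton step length to be one.

### 5.2 Stationary points of the implicit-explicit objective

Let $\zeta=1$ and $B=I-hA$, and assume that $\hat u$ is differentiable in the graph norm of $A$. The gradient of $\|r_k(\theta)\|^2$ vanishes at $\theta_{k+1}$ exactly when
$$r_k(\theta_{k+1})\perp BT_{\theta_{k+1}}. \tag{5.1}$$
This agrees with (4.2) if $A=0$. For $A=\Delta$ the two conditions differ in general, although [1] introduces (4.2) as the stationarity condition of this objective.

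For example, take $\Omega=(0,\pi)$, $\hat u(\theta)=\theta(\sin x+\sin2x)$, $g=0$, and $h=\theta_0=1$. Then (4.2) gives $\theta_1=2/7$, whereas (5.1) gives $\theta_1=7/29$. The projection argument covers both conditions.

**Proposition 8.** *Proposition 6 remains true with (5.1) in place of (4.2).*

*Proof.* By (T) and (5.1), $B\hat u_{k+1}$ is the orthogonal projection of $b_k$ onto $BT_{\theta_{k+1}}$. Together with Proposition 1 for $z=0$, this gives
$$(1+\lambda h)\|\hat u_{k+1}\|\le\|B\hat u_{k+1}\|\le\|b_k\|.$$
Both (4.3) and (4.4) were derived from this inequality and (G) alone. ∎

### 5.3 Comparison with earlier proofs

**Stability of DtO schemes.** The proof of Z7 and Z8 in [1] splits the tested equation into an increment and a forcing term. It bounds the increment below by a difference of squares, bounds the forcing by Young's inequality with a parameter $\epsilon$, squares the growth condition, and absorbs a term under the restriction $\epsilon h<1$. Keeping $b_k$ in one piece removes these four steps from the stability argument. The parameter $\epsilon$ appears above only to confirm that (4.3) implies the published form.

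The shorter argument also gives more. As $h\to0$ with $kh=t$, the amplification factor of the norm in (4.4) tends to $e^{(\epsilon/2+C^2/\epsilon)t}\ge e^{\sqrt2Ct}$. The factor obtained by iterating (4.3) tends to $e^{(C-\lambda)t}$, which matches Proposition 4 and retains the damping by the Laplacian.

**Bounds for OtD schemes.** In [1], each of Z1–Z4 has its own energy computation, followed by a division by the norm along the trajectory. Zeros of the norm are handled by restarting the integration. The proof in [4] merges the two error bounds and also divides by the norm. Proposition 2 includes the two stability bounds as well, and it needs neither a further energy computation nor a restart.

**Error of DtO schemes.** The proof of Z6 in [1] inverts $I-h\Delta$ and uses the norm of the inverse. As in [5, 6], testing with the error avoids this. Here it is one more application of Proposition 1.

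## 6 Conclusions

The error and stability bounds of [1] follow from the fact that a dissipative implicit step does not increase norms, even when it is perturbed orthogonally to its result. Under (T), stationary points of the explicit and implicit-explicit DtO schemes therefore obey the same norm recursion as the underlying Euler methods. The stability proof uses only one scalar consequence of stationarity, such as $\langle\hat u_{k+1},r_k(\theta_{k+1})\rangle=0$. It thus applies to any optimizer that enforces this single equation, whether or not the optimizer has converged.
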